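# Limit Cycles and Chaotic Row Selection in the Maximum Weighted Residual Kaczmarz Method and Its Extension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the rows chosen by the maximum weighted residual rule eventually repeat periodically. For $m\times n$ systems with $m>n\ge2$, we prove that the unextended method always becomes periodic and converges linearly to one of finitely many limit cycles, provided that the data $(A,b)$ avoid a closed set of measure zero. Exceptional data exist already for three equations in two unknowns. The extended method can behave in the opposite way. For every $m>n\ge2$, we construct an open set of problems on which it converges linearly from the standard initial vectors, although for almost every problem in the set its rows never become periodic. For one $3\times2$ integer matrix this happens for almost every right-hand side, while each half of the method, run alone, settles into period two.**

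***Index Terms*—row-action, maximum weighted residual, extended Kaczmarz method, limit cycle, expanding map.**

## I. Introduction

Consider a system $Ax=b$, where $A\in\mathbb R^{m\times n}$ has full column rank, nonzero rows $a_i^T$ and columns $A_j$, and $m>n\ge2$. Let $x^*=A^\dagger b$. The Kaczmarz iteration [2] applies the projections

$$P_i(x)=x+r_i(x)\frac{a_i}{\|a_i\|},\qquad r_i(x)=\frac{b_i-a_i^Tx}{\|a_i\|}.$$

When the rows are taken cyclically, the iterates approach a limit cycle even if the system is inconsistent [3]. The Maximum Weighted Residual Kaczmarz (MWRK) method [4], [5], [6] chooses its own order:

$$x^{(k+1)}=P_{i_k}(x^{(k)}),\qquad i_k\in\arg\max_i|r_i(x^{(k)})|.\tag{1}$$

For inconsistent systems, Haddock and Needell [7] showed that (1) reaches a neighborhood of $x^*$ whose radius is proportional to the noise. Their bounds do not describe the motion inside it.

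Extended methods remove the inconsistency with a second iteration on the columns [8], [9], [10]. Zhao, Wu, and Liu [1] used the maximum weighted residual in both iterations. Their extended method, MWREK, is

$$\begin{aligned}z^{(k+1)}&=z^{(k)}-\frac{A_j^Tz^{(k)}}{\|A_j\|^2}A_j,&j=j_k&\in\arg\max_j\frac{|A_j^Tz^{(k)}|}{\|A_j\|},\\ x^{(k+1)}&=x^{(k)}+\frac{b_i-z_i^{(k+1)}-a_i^Tx^{(k)}}{\|a_i\|^2}a_i,&i=i_k&\in\arg\max_i\frac{|b_i-z_i^{(k+1)}-a_i^Tx^{(k)}|}{\|a_i\|}.\end{aligned}\tag{2}$$

We always start (2) from $x^{(0)}=0$ and $z^{(0)}=b$.

*Does either rule eventually turn into a fixed periodic schedule?* We show that (1) does, for an open set of data of full measure (Theorem 1). This is a counterpart of the limit cycle theorem of [3] for greedy control. We then show that the extension (2) can destroy periodicity, for almost every $b$ with one explicit matrix (Theorem 2) and almost everywhere on an open set of problems of each size (Theorem 3).

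The closest work on (1) is due to Everett [11]. He studied projection onto the farthest of three lines in the plane, stated that every orbit tends to a periodic orbit or a fixed point, and asked about polytopes of higher dimension. Example 2 shows that the planar statement needs an exceptional set. Theorem 1 proves the generic statement for any number $m>n$ of hyperplanes in $\mathbb R^n$.

Generic periodicity is also known for certain piecewise injective contractions, by work of Jain and Liverani [12] and of Gaivão and Pires [13]. We follow the scheme of [13], which combines a subexponential count of itineraries with a measure estimate. Those theorems do not cover (1): the projections are neither injective nor strict contractions, and the switching surfaces cannot be moved independently of them. The count is also not automatic, since piecewise affine contractions can have positive entropy [14]. Lemmas 2 and 3 supply the two estimates.

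For consistent problems, Davis, Mallat, and Avellaneda [15] studied chaos in matching pursuit. Borodin and Kopecká [16] obtained a nonperiodic sequence of remotest projections in $\mathbb R^4$ from an irrational rotation. The mechanism in Theorems 2 and 3 is different. It comes from coupling the two iterations in (2), it occurs with two unknowns, and it survives perturbation.

Section II treats MWRK and Section III treats MWREK. Section IV gives explicit examples, and Section V concludes.

A *run* is a sequence obeying (1) or (2) in exact arithmetic, with ties broken arbitrarily. We write $Q_i=I-a_ia_i^T/\|a_i\|^2$, and $e_j$ is the $j$th coordinate vector. For a word $W=(i_0,\dots,i_{k-1})$, put $P_W=P_{i_{k-1}}\circ\cdots\circ P_{i_0}$. Measure means Lebesgue measure, and the constant $C$ may change from line to line.

## II. Limit Cycles of the MWRK Method

*Theorem 1:* Let $m>n\ge2$. There is an open set $\mathcal G$ of pairs $(A,b)$, whose complement has measure zero, with the following property. For each $(A,b)\in\mathcal G$, the MWRK method has finitely many periodic runs, and they contain no ties. Moreover, there are $C>0$ and $q\in(0,1)$ such that every run is matched by a periodic run $(\bar x^{(k)},\bar\imath_k)$ with

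$$i_k=\bar\imath_k,\qquad\|x^{(k)}-\bar x^{(k)}\|\le Cq^{k-k_0}\qquad(k\ge k_0),$$

where $k_0\le C(1+\log(1+\|x^{(0)}\|))$.

Write $p=(A,b)$. We use two sets of data.

- $\mathcal V$ is the set on which every $n$ rows are independent and $b\notin\mathcal R(A)$. It is open and has full measure.
- $\mathcal D\supset\mathcal V$ is the set on which no row vanishes and every $n+1$ rows span $\mathbb R^n$. Its complement is a finite union of algebraic sets of codimension at least two, so $\mathcal D$ is open and connected.

Call a word *rich* if it contains at least $n+1$ distinct indices. Fix $p_0\in\mathcal V$ and a closed ball $U\subset\mathcal V$ centered at $p_0$.

*Lemma 1:* There are a closed ball $X\subset\mathbb R^n$ and an integer $N$ such that the following holds for all $p\in U$. Every run enters $X$ within $C(1+\log(1+\|x^{(0)}\|))$ steps and never leaves it. Any $N$ consecutive indices of a run in $X$ form a rich word.

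*Proof.* By compactness, there are positive constants $\gamma,c,B$ such that, for all $x\in\mathbb R^n$ and $p\in U$,

$$\max_i\frac{|a_i^Tx|}{\|a_i\|}\ge\gamma\|x\|,\qquad\max_i|r_i(x)|\ge c,\qquad\max_i\frac{|b_i|}{\|a_i\|}\le B.$$

The selected row satisfies $|a_i^Tx|/\|a_i\|\ge\gamma\|x\|-2B$, and

$$\|P_i(x)\|^2=\|x\|^2-\frac{(a_i^Tx)^2-b_i^2}{\|a_i\|^2}.$$

Let $R=8B/\gamma$. Then $\|P_i(x)\|^2\le(1-\gamma^2/2)\|x\|^2$ if $\|x\|\ge R$, and $\|P_i(x)\|\le R+B$ otherwise. Take $X=\{\|x\|\le R+B\}$.

Any set of at most $n$ equations has a solution $\bar x$ that is bounded uniformly on $U$. While a run uses only these equations, each step decreases $\|x-\bar x\|^2$ by at least $c^2$. Such a stretch therefore has bounded length. □

Let $\Sigma$ be the compact space of left-infinite sequences $\omega=(\dots,\omega_{-2},\omega_{-1})$ in which any $2N$ consecutive entries form a rich word. If $W$ has length at least $N$ and is produced by a run in $X$, then its periodic repetition $W^\infty$ belongs to $\Sigma$. Define

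$$\xi_\omega(p)=\lim_{k\to\infty}P_{\omega_{-1}}\circ\cdots\circ P_{\omega_{-k}}(0).$$

For $p\in\mathcal D$, the product of the $Q_i$ along a rich word has norm less than one. Indeed, a vector whose norm is preserved is orthogonal to all the rows in the word. There are finitely many words of length $2N$, and the $P_i$ are rational in $p$. Hence the limit converges geometrically, uniformly in $\omega$, on a complex neighborhood of each point of $\mathcal D$.

It follows that $\xi_\omega$ is real analytic on $\mathcal D$, and that each of its derivatives is jointly continuous in $(\omega,p)$. Also, for some $q\in(0,1)$,

$$\|P_{\omega_{-1}}\circ\cdots\circ P_{\omega_{-k}}(x)-\xi_\omega(p)\|\le Cq^k\qquad(x\in X,\ p\in U,\ \omega\in\Sigma).\tag{3}$$

A tie at $x$ forces one of the finitely many functions $h=r_i\pm r_j$, $i\ne j$, to vanish at $x$. Put $G_{\omega,h}(p)=h(\xi_\omega(p))$, where $h$ also depends on $p$.

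*Lemma 2:* No function $G_{\omega,h}$ vanishes identically on $\mathcal D$. There are an open ball $U_0\subset U$ about $p_0$ and $\alpha>0$ such that, for all $\omega\in\Sigma$, all $h$ and all $\varepsilon>0$,

$$\operatorname{meas}\{p\in U_0:|G_{\omega,h}(p)|\le\varepsilon\}\le C\varepsilon^\alpha.\tag{4}$$

*Proof.* Let $h=r_i\pm r_j$. Choose the rows other than $a_j$ so that any $n$ of them are independent, and set $a_j=\mp a_i$. These data belong to $\mathcal D$. For them, $h$ is the constant $(b_i\pm b_j)/\|a_i\|$, which we can make nonzero. This proves the first claim.

Since $\mathcal D$ is connected, $G_{\omega,h}$ has a nonzero directional derivative $\partial_e^sG_{\omega,h}(p_0)$ of some order $s\ge0$. By joint continuity, $|\partial_e^sG_{\omega',h}(p)|\ge c>0$ for $\omega'$ near $\omega$ and $p$ in a ball about $p_0$. Finitely many of these neighborhoods cover $\Sigma$. Let $U_0$ be the smallest of the corresponding balls, over all $h$.

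If $s=0$, the set in (4) is empty for $\varepsilon<c$. For $s\ge1$ we use the standard sublevel estimate [17]: if $|g^{(s)}|\ge c$ on an interval, then $|g|\le\varepsilon$ on a subset of measure at most $C_s(\varepsilon/c)^{1/s}$. Applying it on the lines parallel to $e$ and integrating gives (4). □

Let $Z$ be the set of $p\in U$ such that $G_{\omega,h}(p)=0$ for some $h$ and some periodic $\omega\in\Sigma$. This is a countable union of zero sets of nonzero analytic functions, so it has measure zero. Let $L_k(p)$ be the set of words $(i_0,\dots,i_{k-1})$ produced by runs starting in $X$.

*Lemma 3:* If $p\in U\setminus Z$, then $k^{-1}\log|L_k(p)|\to0$.

*Proof.* The index sequences of runs starting in $X$ form a compact set that the shift maps into itself. The limit in question is its topological entropy. By the variational principle [18], this is the supremum of the entropies of the invariant probability measures.

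Extend any such measure to a stationary process $(i_k)_{k\in\mathbb Z}$, and put $\xi_k=\xi_{(\dots,i_{k-2},i_{k-1})}(p)$. Then $(\xi_k)$ is stationary and $\xi_{k+1}=P_{i_k}(\xi_k)$. Almost surely, each block $(i_{k-l},\dots,i_k)$ is produced by a run starting in $X$. Letting $l\to\infty$ in (3) shows that $i_k$ maximizes $|r_i(\xi_k)|$.

If there is almost surely no tie at $\xi_0$, then $i_0$ is determined by the past, and the entropy is zero. So suppose that $h(\xi_0)=0$ with positive probability for some $h$. Among the affine subspaces $V\subset\{h=0\}$ with $\Pr(\xi_0\in V)>0$, choose one of least dimension.

By Poincaré recurrence, there are $k\ge N$ and a word $W$ such that the event

$$\xi_0\in V,\qquad\xi_k\in V,\qquad(i_0,\dots,i_{k-1})=W$$

has positive probability. Thus the affine subspace $V\cap P_W^{-1}(V)$ contains $\xi_0$ with positive probability, and by minimality it equals $V$. The strict contraction $P_W$ therefore maps $V$ into itself, so its fixed point $\xi_{W^\infty}(p)$ lies in $V$. This gives $G_{W^\infty,h}(p)=0$, contrary to $p\notin Z$. □

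*Proof of Theorem 1.* Let $E_k$ be the set of $p\in U$ for which some run starting in $X$ has a tie at $x^{(k)}$. These sets are closed, and they decrease with $k$ because $X$ is invariant. We first show that $E=\bigcap_kE_k$ meets $U_0$ in a null set.

Fix $p_1\in U_0\setminus Z$. By Lemma 3, choose $K$ with $|L_K(p_1)|\le q^{-\alpha K/2}$. The selection rule is a closed condition and $X$ is compact. Hence $L_K(p)\subset L_K(p_1)$ for all $p$ in a neighborhood $U_1\subset U_0$ of $p_1$. Cutting words into blocks of length $K$ gives

$$\Big|\bigcup_{p\in U_1}L_k(p)\Big|\le Cq^{-\alpha k/2}.$$

If $p\in E_k\cap U_1$ and $k\ge N$, then (3) gives $|G_{W^\infty,h}(p)|\le Cq^k$ for some word $W$ in this union and some $h$. By (4),

$$\operatorname{meas}(E_k\cap U_1)\le Cq^{-\alpha k/2}q^{\alpha k}\longrightarrow0.$$

Countably many sets $U_1$ cover $U_0\setminus Z$, so $E\cap U_0$ is null. Let $\mathcal G$ be the union of the open sets $U_0\setminus E$ over all $p_0\in\mathcal V$. It has full measure.

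Now let $p\in U_0\setminus E_k$ for some $k$, and let $Y$ be the set of $k$th iterates of runs starting in $X$. This set is compact and invariant, and it contains no tie. Hence there is $\varepsilon>0$ such that two points of $Y$ at distance less than $\varepsilon$ select the same row. Projections do not increase distances, so such points generate the same infinite index sequence.

Thus $Y$ generates only finitely many index sequences, and the shift maps this finite set into itself. After a bounded number of steps, each of them repeats one of finitely many words $W$, which we may take to be rich. Since $P_W$ is a strict contraction, the run converges linearly to the periodic orbit through its fixed point. That orbit lies in $Y$, so it is itself a run without ties. Lemma 1 bounds the time needed to reach $Y$. □

## III. Aperiodicity of the MWREK Method

Write $b-z^{(k)}=Ay^{(k)}$ and set

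$$M=A^TA,\qquad w^{(k)}=x^*-y^{(k)},\qquad d^{(k)}=y^{(k)}-x^{(k)}.$$

Then $w^{(0)}=x^*$, $d^{(0)}=0$ and $x^*-x^{(k)}=w^{(k)}+d^{(k)}$. A step of (2) takes the form

$$\delta=\frac{(Mw)_j}{M_{jj}}e_j,\qquad w\leftarrow w-\delta,\qquad d\leftarrow Q_i(d+\delta).\tag{5}$$

Here $j$ maximizes $\chi_j=|(Mw)_j|/\sqrt{M_{jj}}$, and $i$ maximizes $|a_i^T(d+\delta)|/\|a_i\|$. The column iteration does not depend on the row iteration.

We begin with

$$A_0=\begin{bmatrix}1&2\\1&1\\6&-4\end{bmatrix},\qquad M_0=A_0^TA_0=\begin{bmatrix}38&-21\\-21&21\end{bmatrix}.$$

Let $\kappa=38/21$ and $t_*=\sqrt{2/5}-1=-0.36754\ldots$, and define

$$F(t)=\begin{cases}\kappa(t+1/5),&t\le t_*,\\ \kappa(9t+1)/10,&t\ge t_*,\end{cases}\tag{6}$$

where either value is allowed at $t_*$. The slopes are $38/21$ and $57/35$. The branches have repelling fixed points at the ends of the interval

$$\mathcal I=[-38/85,\,-19/66].$$

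Their values at $t_*$ are $-0.3031\ldots$ and $-0.4176\ldots$, so $F(\mathcal I)\subset\mathcal I$.

*Theorem 2:* Apply MWREK to $A_0x=b$, and suppose that both entries of $x^*$ are nonzero. Then the columns alternate and $\|x^{(k)}-x^*\|=O(\kappa^{-k/2})$. From some step on, the rows come in pairs $(1,1)$ or $(2,1)$, according as an orbit of $F$ in $\mathcal I$ uses the first or the second branch. For every $b$ outside a countable union of planes in $\mathbb R^3$, the row sequence is not eventually periodic.

*Proof.* A step in column $j$ makes $(M_0w)_j=0$. After a step in column 2, we can therefore write $w=(38f/17)(1,1)^T$, and $f\ne0$ by the assumption on $x^*$. The next two increments in (5) are $fe_1$ and $fe_2$, and they replace $f$ by $f/\kappa$. Call these two steps a *round*.

The vectors $u_1=(2,-1)^T$, $u_2=(1,-1)^T$ and $u_3=(2,3)^T$ are orthogonal to the respective rows. At the start of a round we have $d=ftu_i$ for some $i$ and $t$. We call $(i,t)$ the *state*, and say that it lies on line $i$.

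The selected row minimizes $\|Q_i(d+\delta)\|$. For each $u_i$, some $u_l$ makes an angle with it whose cosine is at most $1/5$ in modulus. Hence $D=\|d\|/|f|$ satisfies $D'\le\kappa(D/25+6/5)$ over a round, and eventually $D<2.4$. This proves the error bound and confines $t$ to the ranges in Table I.

Put $R(v)=(v_1+2v_2,\ v_1+v_2,\ 3v_1-2v_2)$. The row selected at $v$ maximizes $R_1^2/5$, $R_2^2/2$, $R_3^2/13$. The six cases needed are

$$\begin{aligned}R(tu_1+e_1)&=(1,\,1+t,\,3+8t),&R(su_1+e_2)&=(2,\,1+s,\,8s-2),\\R(tu_2+e_1)&=(1-t,\,1,\,3+5t),&R(su_2+e_2)&=(2-s,\,1,\,5s-2),\\R(tu_3+e_1)&=(1+8t,\,1+5t,\,3),&R(su_3+e_2)&=(2+8s,\,1+5s,\,-2).\end{aligned}$$

Comparing the entries gives Table I. Each interior breakpoint solves a linear equation expressing a tie, and is displayed to four decimals. At a breakpoint, either adjacent entry may apply.

TABLE I. ONE ROUND FROM THE STATE $(i,t)$. IF THE FIRST SELECTED ROW IS $l$, THE FIRST STEP GIVES $d=fsu_l$.

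| $i$ | Range of $t$ | Rows | $s$ | Next state |
|---|---|---|---|---|
| 1 | $[-1.08,-0.5766]$ | 3, 1 | $(t+2)/13$ | $(1,\kappa(t-11)/65)$ |
| 1 | $[-0.5766,-0.5531]$ | 1, 3 | $t+2/5$ | $(3,t')$, $0.39<t'<0.40$ |
| 1 | $[-0.5531,t_*]$ | 1, 1 | $t+2/5$ | $(1,\kappa(t+1/5))$ |
| 1 | $[t_*,-0.0827]$ | 2, 1 | $(3t+1)/2$ | $(1,\kappa(9t+1)/10)$ |
| 1 | $[-0.0827,1.08]$ | 3, 1 | $(t+2)/13$ | $(1,\kappa(t-11)/65)$ |
| 2 | $[-1.70,-1.3616]$ | 3, 1 | $(2-t)/13$ | line 1 |
| 2 | $[-1.3616,-0.9219]$ | 1, 3 | $(3t+2)/5$ | $(3,t')$, $0.35<t'<0.40$ |
| 2 | $[-0.9219,-0.5811]$ | 1, 1 | $(3t+2)/5$ | line 1 |
| 2 | $[-0.5811,-0.0901]$ | 2, 1 | $t+1/2$ | line 1 |
| 2 | $[-0.0901,1.70]$ | 3, 1 | $(2-t)/13$ | line 1 |
| 3 | $[-0.67,-0.3576]$ | 1, 2 | $(t+2)/5$ | line 2 |
| 3 | $[-0.3576,-0.2488]$ | 3, 3 | $t+2/13$ | $(3,t')$, $0.04<t'<0.25$ |
| 3 | $[-0.2488,0.0353]$ | 3, 1 | $t+2/13$ | line 1 |
| 3 | $[0.0353,0.1623]$ | 2, 2 | $(1-t)/2$ | line 2 |
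| 3 | $[0.1623,0.67]$ | 2, 1 | $(1-t)/2$ | $(1,\kappa(1-3t)/10)$ |

A state on line 2 reaches line 1 within two rounds. A state on line 3 reaches line 1 or line 2 within two rounds. So the run reaches line 1, where we distinguish the following cases.

- Under the third or fourth entry, either $t\in\mathcal I$, or $t$ moves geometrically away from $\mathcal I$ until it leaves that range. It then lies in $[-0.64,0.05]$ and falls under one of the other three entries.
- Under the first or fifth entry, the next value is in $\mathcal I$ if $t\le0.1$. If $t>0.1$, the next value falls under the fourth entry.
- Under the second entry, the state returns to line 1 after two rounds with $-0.04<t<-0.03$, and then enters $\mathcal I$.

Hence the state eventually stays on line 1 with $t\in\mathcal I$, and there it follows (6).

Finally, suppose that two right-hand sides produce the same first column $j_0$ and the same infinite row sequence. Rescale them so that the entry of $x^*$ with index different from $j_0$ equals one. The two runs then have the same $w^{(k)}$ for $k\ge1$. If the $j_0$th entries of the two solutions differ by $\sigma$, then the vectors $d^{(k)}$ differ by

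$$\sigma\,Q_{i_{k-1}}\cdots Q_{i_0}e_{j_0}.$$

This product of projections never annihilates $e_{j_0}$, because no two rows are orthogonal and no row is parallel to an axis. Once both states are in $\mathcal I$, their difference grows by a factor of at least $57/35$ per round. Therefore $\sigma=0$.

So $j_0$ and the row sequence determine $x^*$ up to a scalar, which confines $b$ to a plane. There are only countably many eventually periodic sequences. □

*Remark 1:* Neither half of the method is aperiodic by itself. The columns alternate. On a fixed consistent system with matrix $A_0$, MWRK either terminates or eventually alternates between rows 1 and 3, since $R(u_1)=(0,1,8)$, $R(u_2)=(-1,0,5)$ and $R(u_3)=(8,5,0)$. Yet MWREK eventually stops using row 3 altogether.

*Remark 2:* In an aperiodic run of Theorem 2, row 1 is selected twice in succession infinitely often. After $z$ is updated, the row just used can thus have the largest weighted residual. The proof of [1, Theorem 3] treats this residual as zero, and we do not rely on that theorem.

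We next show that the phenomenon is stable and occurs in every size.

*Theorem 3:* For every $m>n\ge2$, there are a nonempty open set $\mathcal O$ of inconsistent problems $(A,b)$ and a constant $C$ with the following properties.

1. MWREK converges linearly to $x^*$ for every problem in $\mathcal O$.
2. If $(A,b)$ and $(A,b+\sigma A_2)$ belong to $\mathcal O$ and produce the same first $k$ rows, then $|\sigma|\le C(2/3)^{k/n}$.
3. For almost every problem in $\mathcal O$, the row sequence is not eventually periodic.

*Proof.* For small $\eta>0$, let $A_\eta$ have the rows

$$(1,2,0,\dots,0),\qquad(1,1,0,\dots,0),\qquad e_3^T,\dots,e_n^T,$$

followed by $m-n$ copies of $(6,-4,\eta,\dots,\eta)/\sqrt{m-n}$. Define $\mathcal O$ by

$$\|A-A_\eta\|<\eta^2,\qquad\|x^*-(5,9,1,\dots,1)^T\|<\eta,\qquad b\notin\mathcal R(A).$$

Constants in $O(\cdot)$ depend only on $m$ and $n$. We have $M=\operatorname{diag}(M_0,I)+O(\eta)$. Rows and columns with indices $3,\dots,n$ are called *auxiliary*, and $u_1$ is padded with zeros.

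A new round starts after each step in column 2. At that moment we put $f=17w_1/38$ and $t=u_1^Td/(5f)$. We write $f_l$ for the value of $f$ in round $l$.

The first step selects column 2 and row 1. It gives $w=(5,5,1,\dots,1)^T+O(\eta)$ and $t=-152/425+O(\eta)$. Thus $t$ lies in $J=[-0.43,-0.30]$.

*Step 1: the columns.* Suppose that a round starts with $f>0$ and $|w_j|\le10f$ for all $j\ge3$, as the first round does. Since $(Mw)_2=0$, we have $w_2=38f/17+O(\eta f)$, and so

$$\chi_1=\sqrt{38}\,f+O(\eta f),\qquad\chi_2=O(\eta f),\qquad\chi_j=|w_j|+O(\eta f)\quad(j\ge3).$$

A step in an auxiliary column $j$ only replaces $w_j$ by $O(\eta f)$, and these estimates persist. After some such steps, column 1 is selected with increment $(1+O(\eta))fe_1$. Then $\chi_1=O(\eta f)$ and $\chi_2=\sqrt{21}\,f+O(\eta f)$. After further auxiliary steps, column 2 is selected with increment $(1+O(\eta))fe_2$.

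Each auxiliary column is selected at most once in the round, with an increment of length between $4f$ and $11f$. So the round has at most $n$ steps. The new scale is $f'=(1/\kappa+O(\eta))f\in[0.55f,0.56f]$, and at the end of the round $|w_j|\le5f\le10f'$ for $j\ge3$. Hence this description holds for all rounds.

Immediately after a step in an auxiliary column $j$, the equation $(Mw)_j=0$ gives

$$w_j=-\eta(6w_1-4w_2)+O(\eta^2f).$$

Here $6w_1-4w_2$ equals $76f/17$ or $-26f/17$, up to $O(\eta f)$. Thus $|w_j|\ge\eta f$. The same inequality holds at the start of the first round, and $w_j$ does not change until column $j$ is selected again.

At any moment of round $l$, let $l'$ be the round of the latest step in column $j$, with $l'=1$ if there has been none. Then $\eta f_{l'}\le10f_l$, and consequently

$$f_{l'}+\dots+f_l=O(f_l/\eta).\tag{7}$$

*Step 2: the rows.* We prove the following by induction over the steps:

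- an auxiliary column $j$ is followed by row $j$;
- column 1 is followed by row 1 or 2, and column 2 by row 1;
- $\|d\|\le2f$ throughout each round, and $t\in J$ at its start.

Assume this up to the present step, and let $j$ be auxiliary. We have $a_j=e_j+O(\eta^2)$, and the $j$th entry of every other row used so far is $O(\eta^2)$. So a step with row $j$ leaves $d_j=O(\eta^2f)$, and any other step changes $d_j$ by $O(\eta^2f)$. By (7), $d_j=O(\eta f)$ at present. Since $a_1^Td=0$ at the start of the round, we had $d=ftu_1+O(\eta f)$ at that moment.

In an auxiliary step with column $j$, row $j$ has weighted residual at least $(4-O(\eta))f$. Every other row has weighted residual at most $(2+O(\eta))f$. So row $j$ is selected, and $d$ changes by $O(\eta f)$.

In the other two steps, the residuals and projections differ by $O(\eta f)$ from those of the planar round with state $(1,t)$. The last $m-n$ rows play the part of the third row of $A_0$, and the auxiliary rows have residuals $O(\eta f)$. For $t\in J$, every choice in the planar round is strict, except between rows 1 and 2 at $t_*$.

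The selected pair is therefore $(1,1)$ with $t\le t_*+O(\eta)$, or $(2,1)$ with $t\ge t_*-O(\eta)$. The new value of $t$ is given by the corresponding formula in (6), up to $O(\eta)$. Since $F(J)\subset[-0.418,-0.303]$, it lies in $J$. The planar round has $\|d\|<f$ throughout, so the bound on $d$ also persists.

This completes the induction. Now $x^*-x^{(k)}=w+d=O(f)$, which proves assertion 1.

*Step 3: separation of runs.* Consider $b$ and $b+\sigma A_2$. Their solutions differ by $\sigma e_2$, so the two runs have the same $w$ after the first step. They therefore have the same columns, rounds and scales. While their rows agree, the difference $\Delta$ of their vectors $d$ satisfies

$$\Delta^{(1)}=\sigma Q_1e_2,\qquad\Delta^{(k+1)}=Q_{i_k}\Delta^{(k)}.$$

Let $D_l=\|\Delta\|$ at the start of round $l$. Then $D_1=(1/\sqrt5+O(\eta))|\sigma|$. We claim that $D_{l+1}\ge0.89D_l$.

If this holds for the earlier rounds, then $D_\nu\le D_lf_\nu/f_l$ for $\nu\le l$. Since $\|\Delta\|$ never increases, the argument used for $d_j$, together with (7), gives

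$$\Delta_j=O\big(\eta^2(D_{l'}+\dots+D_l)\big)=O(\eta D_l)\qquad(j\ge3)$$

throughout round $l$. At the start of the round $a_1^T\Delta=0$, so $\Delta=\pm D_lu_1/\sqrt5+O(\eta D_l)$. Auxiliary steps change $\Delta$ by $O(\eta D_l)$. The row pairs $(1,1)$ and $(2,1)$ multiply $u_1$ by $1$ and $9/10$, up to $O(\eta)$. This proves the claim.

On the other hand, $D_l\le4f_l\le C(0.56)^l$. Hence $|\sigma|\le C(0.56/0.89)^l\le C(2/3)^l$ if the rows agree for $l$ rounds. Each round has at most $n$ steps, so assertion 2 follows.

For fixed $A$, each line parallel to $A_2$ therefore contains at most one point of $\mathcal O$ with a given infinite row sequence. The problems admitting a given sequence form a relatively closed subset of $\mathcal O$, which is null by Fubini's theorem. Taking the union over the countably many eventually periodic sequences proves assertion 3. □

*Remark 3:* By assertion 2, the number of different row words of length $k$ generated on $\mathcal O$ grows exponentially in $k$. Step 3 also shows that a recorded schedule does not reproduce the speed of the method. The error of MWREK is $O(0.56^l)$ after $l$ rounds. If the same indices are replayed with $x^{(0)}$ displaced along $e_2$, the error is at least a positive multiple of $0.89^l$ for large $l$.

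## IV. Explicit Examples

*Example 1:* Consider the system

$$x_1+2x_2=33,\qquad x_1+x_2=-2,\qquad6x_1-4x_2=-5,$$

whose matrix is $A_0$ and whose least-squares solution is $x^*=(5,9)^T$.

From $x^{(0)}=0$, MWRK selects rows 1 and 2. It reaches the second line with $\varrho:=33-x_1-2x_2=32.7$. From any point of that line with $\varrho\in[32,33]$, direct substitution shows that the next seven rows are $1,2,1,2,3,1,2$. They replace $\varrho$ by $(856.8-0.486\varrho)/26\in[32,33]$. So MWRK converges to a cycle of period seven.

MWREK selects column 2 and row 1, and reaches the state $(1,t_1)$ with $t_1=-152/425\in\mathcal I$. The next value is $t_2=-17917/44625$, whose reduced denominator is divisible by 7 exactly once. Each further application of (6) raises the power of 7 in the denominator by one. Hence the $t_l$ are distinct, and none equals the irrational number $t_*$.

Since $F$ is expanding, an eventually periodic sequence of branches would force some $t_l$ to recur. Thus MWREK converges on this integer system, meets no tie, and never becomes periodic.

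*Example 2:* The exceptional set in Theorem 1 contains nondegenerate $3\times2$ problems. Take $\theta$ slightly larger than $\pi/4$, put $c=-\cos2\theta>0$, and for $|\tau|\le c$ let

$$A=\begin{bmatrix}\cos\theta&-\sin\theta\\\cos\theta&\sin\theta\\\sin\tau&\cos\tau\end{bmatrix},\qquad b=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$

Parametrize the third line by $x(t)=a_3+(t-\tan\tau)(\cos\tau,-\sin\tau)^T$. The first coordinate of $x(t)$ is $t\cos\tau$.

In the limiting case $c=t=0$, MWRK visits $(0,1)$, $(\pm\frac12,\frac12)$, $(0,0)$ and $(0,1)$, and only its first choice is tied. So there is $t_0>0$ such that, for small $c$ and $0<|t|\le t_0$, the run from $x(t)$ selects rows $2,1,3$ if $t>0$ and rows $1,2,3$ if $t<0$. Composing the projections, we find that it arrives at $x(t')$ with

$$t'=\lambda t+\mu-\gamma\operatorname{sgn}t,\tag{8}$$

where

$$\lambda=c\sin(\theta+\tau)\sin(\theta-\tau),\qquad\gamma=\tfrac c2\sin2\theta,\qquad\mu=(1-\lambda)\tan\tau+\tfrac c2\sin2\tau.$$

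This is a contracted rotation, and we use the classical construction of its aperiodic orbits; see [19]. Fix an irrational $\rho\in(0,1)$, and for $\zeta\in[0,1)$ put

$$\Phi(\zeta)=\frac{\mu+\gamma}{1-\lambda}+2\gamma(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\lfloor\zeta-k\rho\rfloor.$$

This function is $O(c)$ and strictly increasing. With braces denoting fractional parts, it satisfies

$$\Phi(\{\zeta+\rho\})=\lambda\Phi(\zeta)+\mu+\gamma-2\gamma\lfloor\zeta+\rho\rfloor.$$

Since $-k\le\lfloor\zeta-k\rho\rfloor\le0$, we have $\mu-\gamma\le(1-\lambda)\Phi\le\mu+\gamma$. For small $c$, we also have $\mu<-\gamma$ at $\tau=-c$ and $\mu>\gamma$ at $\tau=c$. By continuity, some $\tau$ gives $\Phi(1-\rho)=0$.

For this $\tau$, the numbers $t_k=\Phi(\{k\rho\})$, $k\ge0$, are nonzero, and $t_k>0$ exactly when $\{k\rho\}>1-\rho$. They therefore form an orbit of (8). The corresponding run has no ties and uses the order $2,1,3$ with irrational frequency $\rho$. It has uncountably many accumulation points, because $\Phi$ is strictly increasing. In particular, it is a counterexample to [11, Corollary 4.4].

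For a fixed $3\times2$ matrix of rank two, all inconsistent right-hand sides give the same configuration up to translation and scaling. So every inconsistent $b$ has such a run for this $A$. Thus Theorem 1 cannot be strengthened to hold for every $A$ in general position and almost every $b$.

## V. Conclusions

For $m>n\ge2$ and data outside a closed null set, the MWRK method turns into a periodic Kaczmarz method after finitely many steps and approaches one of finitely many limit cycles. The extended method can converge linearly without ever settling on a schedule. This happens almost everywhere on an open set of problems of each such size, and for almost every right-hand side of one $3\times2$ integer matrix.

Our arguments give no explicit bound on the number or the periods of the MWRK cycles. They also leave open how common aperiodic MWREK runs are among large random matrices.
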